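# What Semi-Simplicial Neural Networks Can Recover: Exact Invariants and Sharp Weisfeiler–Leman Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-Simplicial Neural Networks (SSNs) pass messages between the directed cliques of a digraph along relations generated by face maps. They are known to exceed directed graph networks and undirected simplicial networks, and to recover six invariants of neural activity. We determine their power exactly. For SSNs on simplices of dimension at most $N$, we identify an explicit class $\mathcal P_N$ of patterns with two properties. A motif invariant is recoverable if and only if all its patterns lie in $\mathcal P_N$. An arbitrary invariant of the active subgraph is recoverable if and only if homomorphism counts from $\mathcal P_N$ determine it. In particular, SSNs count simplices up to dimension $2N+1$ and no further, and they never count directed 5-cycles. We also show that their Weisfeiler–Leman (WL) dimension is exactly $3N+2$, although no dimension suffices to simulate 2-WL. Finally, when the underlying complex is a connected $N$-manifold, two layers recover every invariant.

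## 1 Introduction

Graph Neural Networks (GNNs) exchange information along edges. Topological Deep Learning extends this exchange to simplices and cells (Bodnar et al., 2021). In brain networks the order of the vertices in a clique also matters, and activity is described by invariants of the directed flag complex of the active neurons (Reimann et al., 2017).

Lecha et al. (2026) introduced SSNs for this setting. An SSN may use any relations in the algebra generated by the face maps. Their Theorems 1 and 2 show that SSNs are strictly more expressive than directed GNNs and message-passing simplicial networks. Their Theorem 4 shows that SSNs recover six invariants, which none of those models recovers in full.

These results give neither an upper bound nor a description of all recoverable invariants. Existing exact characterizations do not supply one. They concern a fixed list of adjacencies (Akbari et al., 2026) or overlaps between tuples (Scheidt & Schweikardt, 2025). The face-map algebra is infinite, and its relations can test for arbitrarily large configurations. Appendix B discusses related work.

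**Contribution.** We close this gap as follows.

***C1.*** We compare SSNs with every level of the WL hierarchy. SSNs of dimension $N$ are bounded by $k$-WL exactly when $k\ge 3N+2$, and they subsume $k$-WL exactly when $k=1$ (Section 3).

***C2.*** We replace the list of six invariants by necessary and sufficient conditions, for all motif invariants and for all invariants of the active subgraph (Section 4).

***C3.*** We prove that two-layer SSNs recover every invariant when the structural complex is a connected $N$-manifold (Section 4).

## 2 Preliminaries

**Dynamic Digraphs.** Digraphs are finite and have no loops or parallel arcs. Opposite arcs are allowed. Connectivity always refers to the underlying undirected graph. Fix a number $T\ge1$ of time steps. A *dynamic digraph* $G$ carries an activity map $B:V(G)\to\{0,1\}^T$, with $B\equiv0$ if none is specified. The *active subgraph* $G^{1,t}$ is induced by the vertices with $B_t(v)=1$.

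**Directed Flag Complexes.** An $n$-simplex is a tuple $\sigma=(v_0,\dots,v_n)$ with an arc $v_i\to v_j$ whenever $i<j$. Its vertex set is $[\sigma]$, and $d_i\sigma$ omits $v_i$. Fix $N\ge1$ and let $K_G$ be the set of simplices of dimension at most $N$. Unless a dimension is named, "simplex" means a member of $K_G$. The *Dynamical Activity Complex* (DAC) assigns to $\sigma$ the coordinatewise minimum $\tilde B(\sigma)=\min_{v\in[\sigma]}B(v)$.

**Face-Map Relations.** Let $D_i^n=\{(\sigma,d_i\sigma):\dim\sigma=n\}$ for $1\le n\le N$. A *term* is built from these relations, the identity $\mathrm{id}$, the empty relation $0$ and the universal relation $1$. The operations are $\cup$, $\cap$, converse $\top$ and composition $\circ$, read from left to right. Terms define the face-map relation algebra of Lecha et al. (2026).

**SSNs.** An SSN of dimension $N$ has a finite set $\mathcal R$ of terms and finitely many layers

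$$x^0_\sigma=(\dim\sigma,\tilde B(\sigma)),\qquad x^{l+1}_\sigma=\phi^l\Big(x^l_\sigma,\ \big(\{\!\{x^l_\tau:(\sigma,\tau)\in R\}\!\}\big)_{R\in\mathcal R}\Big).$$

Its output is a function of the multiset of final features. All these functions are arbitrary. A message over a join of two relations can be simulated by two layers, so ternary relations add nothing. A *Dir-SNN* uses only boundary, coboundary, and directed lower and upper adjacencies. These are the relations in the brain experiments of Lecha et al. (2026).

An invariant is *recoverable* if, for each $n$, some SSN of dimension $N$ computes it on all dynamic digraphs with at most $n$ vertices.

**Motif Invariants.** A *pattern* is a nonempty dynamic digraph $F$. A homomorphism $f:F\to G$ preserves arcs and satisfies $B(v)\le B(f(v))$. A *motif invariant* is a finite sum

$$I(G)=\sum_F a_F\hom(F,G)$$

over pairwise non-isomorphic patterns, with all $a_F\neq0$. The functions $\hom(F,\cdot)$ are linearly independent (Lovász, 1967), so the patterns of $I$ are well defined.

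Subgraph counts and induced subgraph counts of $F$ are motif invariants whose patterns have at most $|V(F)|$ vertices and include $F$ (Lovász, 1967; Curticapean et al., 2017). A pattern with $B\equiv0$ counts structural motifs. A pattern whose vertices are all active only at time $t$ counts motifs in $G^{1,t}$.

**The WL Hierarchy.** We use the convention in which 1-WL is color refinement. Then $k$-WL fails to distinguish two structures exactly when Duplicator wins the bijective game with $k+1$ pebble pairs (Cai et al., 1992; Hella, 1996). In each round Spoiler lifts a pair, Duplicator names a bijection, and Spoiler places the pair on a vertex and its image. Duplicator must maintain a partial isomorphism.

## 3 Theoretical Properties of SSNs

**WL Expressivity.** The relations "out-neighbor", "in-neighbor" and their intersection let SSNs simulate 1-WL. The following theorem settles all other comparisons.

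**Theorem 1.** *Let $N\ge1$.*

*(a) If $(3N+2)$-WL does not distinguish two dynamic digraphs, then no SSN of dimension $N$ separates them.*

*(b) An SSN of dimension $N$ with one layer and one relation separates two digraphs that $(3N+1)$-WL does not distinguish. No Dir-SNN of dimension $N$ separates them.*

*(c) There are two digraphs that 2-WL distinguishes and that no SSN of any dimension separates.*

Directed GNNs are bounded by 1-WL. For $N=2$, part (b) therefore raises the known separation from that level to 7-WL, and part (a) shows that 7 is optimal. The proof is in Appendix E.

## 4 Recoverable Invariants of Brain Dynamics

**Simplex Trees.** A *simplex tree* of a digraph $F$ is a finite tree with a label $\sigma_\mu\in K_F$ at each node $\mu$, such that:

- **(T1)** for each vertex $v$, the nodes whose labels contain $v$ form a nonempty subtree;
- **(T2)** for each arc $u\to v$, there are equal or adjacent nodes $\mu,\nu$ with $u\in[\sigma_\mu]$ and $v\in[\sigma_\nu]$.

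Let $\mathcal P_N$ be the class of patterns that have a simplex tree. Membership does not depend on activity. Unlike in a tree decomposition, an arc may join two neighboring labels. For example, every digraph covered by two simplices belongs to $\mathcal P_N$.

**Theorem 2.** *Let $I$ be a motif invariant.*

*(a) If every pattern of $I$ lies in $\mathcal P_N$, then a single SSN of dimension $N$ computes $I$ on all dynamic digraphs. It uses only sum aggregation and polynomial updates.*

*(b) Otherwise there are dynamic digraphs $G,H$ with $I(G)\ne I(H)$ that no SSN of dimension $N$ separates.*

**Temporal Signatures.** Let $I$ now be any isomorphism invariant of digraphs. Its *temporal signature* is $(I(G^{1,1}),\dots,I(G^{1,T}))$. This is the form in which neurotopology uses invariants.

**Theorem 3.** *The temporal signature of $I$ is recoverable if and only if $I(G)=I(H)$ for all digraphs $G,H$ such that $\hom(F,G)=\hom(F,H)$ for every digraph $F\in\mathcal P_N$.*

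**Corollary 1.** *For SSNs of dimension $N$, recoverability is as follows. The first four rows apply both to $G$ and to its active subgraphs.*

| Invariant | Recoverable |
|---|---|
| Number of $p$-simplices | iff $p\le 2N+1$ |
| Any subgraph or induced subgraph count on at most 4 vertices | always |
| Number of directed $\ell$-cycles | iff $\ell\le4$ |
| Adjacency spectrum | never |
| Any one Betti number of the active flag complex, over any field | never |
| Existence of a $p$-simplex in $G$ | iff $p\le 3N+2$ |

The volumetric samples of Lecha et al. (2026) have reported simplices up to dimension 5, while their networks use dimension 2. By the first row, suitable relations recover all these simplex counts from the 2-skeleton.

**Manifolds.** A *gallery* is a sequence of $N$-simplices in which consecutive members share a facet. A directed flag complex is a *normal $N$-pseudomanifold* if:

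- **(M1)** every simplex, of any dimension, is a face of an $N$-simplex, and every $(N-1)$-simplex is a facet of at most two;
- **(M2)** any two $N$-simplices are joined by a gallery, and if both contain a vertex $v$, the gallery can be chosen so that its shared facets contain $v$.

Connected triangulated $N$-manifolds satisfy both conditions.

**Theorem 4.** *On dynamic digraphs whose directed flag complex is a normal $N$-pseudomanifold, every isomorphism invariant is recoverable by SSNs of dimension $N$ with two layers.*

The proofs are in Appendices C–F.

## 5 Conclusion

An SSN counts patterns assembled from pairs of simplices, and it detects configurations spanning three simplices. This accounts for the thresholds $2N+1$ and $3N+2$. The additional detection power is enough to identify manifolds. It adds nothing to the recoverable motif counts or temporal signatures on general inputs.

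## A Limitations & Future Directions

Our results concern expressivity in the worst case, and not training. The relations we construct can be dense, and Theorem 4 uses a very large number of them.

Theorem 3 relies on the fact that the relations of a DAC come from the structural complex and do not depend on activity. We do not classify the structural invariants that are not motif invariants. Nor do we classify mixed invariants, such as the multi-hop counts of Lecha et al. (2026), which follow paths through inactive neurons.

## B Related Works

**Topological and Relational Models.** Akbari et al. (2026) characterize networks on combinatorial complexes with four fixed adjacencies by a logic and a pebble game. Eitan et al. (2025) show that higher-order message passing can miss homology. Barceló et al. (2025) show that edge-based refinement counts chordal patterns of treewidth two.

The closest characterization to ours is that of Scheidt & Schweikardt (2025), whose refinement compares tuples by their overlaps and corresponds to acyclic patterns. Aivasiliotis et al. (2026) study higher-order versions and hypertree width. Face-map relations also see arcs between disjoint simplices and quantify over further simplices, so these results do not determine the power of SSNs.

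**Homomorphism Counts.** Dvořák (2010) and Dell et al. (2018) characterize WL by homomorphism counts, and Lemma 5 follows their approach. Neuen (2024) and Lanzinger & Barceló (2024) determine the WL dimension of motif parameters. Zhang et al. (2024) carry out this program for several GNNs.

**Techniques.** We use the parity construction of Cai et al. (1992) in the form given by Roberson (2022), and the product argument of Seppelt (2024). Havens come from Seymour & Thomas (1993), and clique-separator decompositions from Tarjan (1985). The first step of Lemma 4 is an existential pebble argument in the style of Kolaitis & Vardi (1995). Theorem 4 adapts the canonical traversal idea of Weinberg (1966) to relations without negation.

The main new ingredients are the duality for simplex trees (Lemma 1) and the padding that neutralizes the entire relation algebra at once (Lemma 4).

## C Simplex Trees and Havens

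A *haven* of $F$ chooses a component $\beta(\sigma)$ of $F-[\sigma]$ for every $\sigma\in K_F$, so that any two chosen components share a vertex.

**Lemma 1.** *A pattern $F$ lies in $\mathcal P_N$ if and only if it has no haven.*

*Proof.* Suppose $F$ has both a simplex tree and a haven. Fix a node $\mu$. By (T1) and (T2), the subtrees of all vertices in $\beta(\sigma_\mu)$ lie in a single branch at $\mu$. Point $\mu$ toward that branch. Some adjacent nodes $\mu,\nu$ point at each other. A vertex in $\beta(\sigma_\mu)\cap\beta(\sigma_\nu)$ then has its subtree entirely on each side of the edge $\mu\nu$, which is impossible.

Conversely, suppose $F$ has no haven. A haven of a component extends to $F$ by assigning that whole component to all simplices outside it. Simplex trees of components can be joined arbitrarily. We may thus assume that $F$ is connected.

Call $[\sigma]$ a *simplex set*. Nonempty subsets of simplex sets are again simplex sets.

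*Decomposition.* The underlying graph of $F$ has a tree decomposition with these properties:

1. For each bag $A$, the graph $F[A]$ is connected, and deleting a simplex set leaves it connected or empty.
2. Adjacent bags are incomparable and intersect in a simplex set.

Indeed, if a simplex set $S$ separates $F$, write $F$ as the union of two smaller connected induced subgraphs meeting in $S$. Decompose both by induction. The clique $S$ lies in a bag of each, and we join those two bags. Finally, contract every tree edge whose bags are nested.

Fix a bag $A$. For a component $C$ of $F-A$, let $\partial C\subseteq A$ be its neighborhood. This set is nonempty and lies in the intersection of $A$ with an adjacent bag, so it is a simplex set.

Conversely, every intersection $S=A\cap A'$ with an adjacent bag lies in some $\partial C$. The set $A'\setminus S$ is nonempty and connected. Each $s\in S$ has a neighbor in it, since otherwise deleting $S\setminus\{s\}$ would disconnect $F[A']$. Take $C$ to be the component containing $A'\setminus S$.

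*Claim.* There are simplices $\sigma_A,\tau_A$ with $A=[\sigma_A]\cup[\tau_A]$ such that each $\partial C$ lies in $[\sigma_A]$ or in $[\tau_A]$.

This is clear if $A$ is a simplex set. Otherwise $A\setminus[\sigma]$ is nonempty and connected for every $\sigma$. Let $\gamma(\sigma)$ be the component of $F-[\sigma]$ containing it. Since $\gamma$ is not a haven, $\gamma(\sigma)\cap\gamma(\tau)=\emptyset$ for some $\sigma,\tau$.

Suppose $\sigma$ meets a component $C$ of $F-A$. Then $[\sigma]\subseteq C\cup\partial C$. Choose $\sigma^*$ with $[\sigma^*]=\partial C$. The connected set $\gamma(\sigma^*)$ avoids $C\cup\partial C$ and meets $A$, so it lies in $\gamma(\sigma)$. We may therefore replace $\sigma$ by $\sigma^*$. Treating $\tau$ likewise, we may assume that both simplices lie in $A$.

A vertex of $A$ outside both would belong to $\gamma(\sigma)\cap\gamma(\tau)$, so they cover $A$. If $\partial C\not\subseteq[\sigma]$, then $C\subseteq\gamma(\sigma)$, and the same holds for $\tau$. This proves the claim.

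*Assembly.* Replace each bag $A$ by two adjacent nodes labeled $\sigma_A$ and $\tau_A$. For adjacent bags $A,A'$, choose on each side a node whose label contains $A\cap A'$, and join these nodes. The resulting tree satisfies (T1) and (T2). ∎

## D Counting and Indistinguishability

### D.1 Computing pattern counts

A *condition* on an $m$-simplex $\sigma$ and an $n$-simplex $\tau$ is a set of statements about their entries, referred to by position. Each statement is either an equality $\sigma_i=\tau_j$ or the presence of an arc between two entries.

**Lemma 2.** *For each condition $\theta$ there is a term $R_\theta$ such that simplices $\sigma,\tau$ of the prescribed dimensions satisfy $\theta$ exactly when $(\sigma,\tau)\in R_\theta$.*

*Proof.* Let $V_i^n$ be a composition of face relations taking an $n$-simplex to its $i$-th vertex, with $V^0_0=\mathrm{id}$. The arc relation is $R_\to=(D_1^1)^\top\circ D_0^1$. The statements $\sigma_i=\tau_j$, $\sigma_i\to\tau_j$ and $\sigma_i\to\sigma_j$ are expressed, respectively, by

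$$V_i^m\circ(V_j^n)^\top,\qquad V_i^m\circ R_\to\circ(V_j^n)^\top,\qquad \Big(\mathrm{id}\cap\big(V_i^m\circ R_\to\circ(V_j^m)^\top\big)\Big)\circ1 .$$

The remaining statements are expressed by converses of such terms. Intersect the terms for all statements in $\theta$. ∎

**Lemma 3.** *For $F\in\mathcal P_N$, one SSN with sum aggregation and polynomial updates computes $\hom(F,G)$ for all $G$.*

*Proof.* Take a rooted simplex tree. For each vertex $v$, attach a leaf labeled $(v)$ to a node containing $v$. Let $\theta_{\mu\nu}$ consist of all statements true of $(\sigma_\mu,\sigma_\nu)$ in $F$. For $\sigma\in K_G$, define

$$h_\mu(\sigma)=\mathbf 1\big[\dim\sigma=\dim\sigma_\mu,\ \tilde B(\sigma)\ge\tilde B(\sigma_\mu)\big]\prod_{\nu\text{ child of }\mu}\ \sum_{\tau:(\sigma,\tau)\in R_{\theta_{\mu\nu}}}h_\nu(\tau).$$

An SSN computes these values level by level. The indicator is a polynomial in the input features, which take finitely many values.

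The sum of $h_{\rm root}$ counts assignments of simplices of $G$ to the nodes that satisfy all indicators and conditions. By (T1), such an assignment defines a vertex map. This map preserves arcs by (T2), and it respects activity because of the added leaves. Conversely, every homomorphism sends simplices to simplices and gives exactly one such assignment. ∎

### D.2 Neutralizing the relation algebra

The *atomic type* $\operatorname{atp}(\sigma,\tau)$ records the two dimensions, all equalities and arcs among the entries, and the activity of each entry. A *certificate* for $G,H$ is a relation $Z\subseteq K_G\times K_H$ such that:

- **(Z1)** $Z$ contains a bijection $K_G\to K_H$;
- **(Z2)** for each $(\sigma,\sigma')\in Z$, it contains a bijection $f:K_G\to K_H$ with $\operatorname{atp}(\sigma,\tau)=\operatorname{atp}(\sigma',f\tau)$ for all $\tau$.

By (Z2), related simplices have the same dimension, internal arcs and activities.

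Let $Q$ be a finite digraph in which loops are permitted. A *$Q$-coloring* is an arc-preserving map $c$ into $Q$. If $G$ and $H$ are $Q$-colored, a certificate is *colored* when related simplices have the same sequence of colors.

The *padding* $G^{+M}$ adds $M$ inactive new vertices of each color. It also adds every arc $x\to y$ such that $x\ne y$, at least one endpoint is new, and $c(x)\to c(y)$ in $Q$. We use the same new vertices for $G$ and $H$.

**Lemma 4.** *If $G,H$ have a colored certificate and $M\ge3N+3$, then no SSN of dimension $N$ separates $G^{+M}$ from $H^{+M}$.*

*Proof.* *Step 1: terms depend only on atomic types and colors.* Let $\sigma,\tau$ be simplices of $G^{+M}$, and let $\varphi:[\sigma]\cup[\tau]\to V(H^{+M})$ preserve arcs and colors. We show by induction on $R$ that

$$(\sigma,\tau)\in R\ \Longrightarrow\ (\varphi\sigma,\varphi\tau)\in R .$$

Only composition needs an argument. Let $\kappa$ be the intermediate simplex. Send the vertices of $\kappa$ outside the domain of $\varphi$ to distinct new vertices of the same colors, outside the image of $\varphi$. There are enough of these because $M\ge3N+3$.

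By the definition of padding, the extended map still preserves arcs. Thus $\varphi\kappa$ is a simplex, and the induction hypothesis applies to $(\sigma,\kappa)$ and $(\kappa,\tau)$.

The same argument applies with $G$ and $H$ exchanged. Hence pairs with equal atomic types and colors belong to the same terms.

*Step 2: the certificate extends.* A simplex $\sigma$ of a padding is determined by two pieces of data. Its *frame* is obtained by replacing each old entry by its color. Its *old part* $\sigma^\circ$ is the subsequence of old entries, which is a simplex or empty. Replacing $\sigma^\circ$ by any simplex of $G$ or $H$ with the same color sequence gives a simplex of the corresponding padding.

Let $Z^+$ relate simplices with equal frames whose old parts are both empty or related by $Z$. Each bijection $f\subseteq Z$ induces a bijection $f^+\subseteq Z^+$, which keeps the frame and applies $f$ to a nonempty old part. This gives (Z1).

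For $(\sigma,\sigma')\in Z^+$, take $f$ from (Z2) for the old parts, or from (Z1) if they are empty. Equalities and arcs involving a new vertex are determined by the frames. Those among old vertices are preserved by the choice of $f$, as are activities. Thus $Z^+$ is a colored certificate.

*Step 3: features agree.* Simplices related by $Z^+$ have equal input features. By Step 1, the bijection in (Z2) matches their $R$-neighbors for every term $R$, and matched neighbors are again related. By induction, related simplices have equal features at every layer. By (Z1), the outputs agree. ∎

### D.3 Certificates and homomorphism counts

**Lemma 5.** *Two digraphs $G,H$ have a certificate if and only if $\hom(F,G)=\hom(F,H)$ for every digraph $F\in\mathcal P_N$.*

*Proof.* Suppose a certificate exists. Make all vertices active at all times, and let $Q$ be one vertex with a loop. The certificate is then colored, and the active subgraphs of the paddings are $G$ and $H$. Apply Lemma 3 to $F$ with all vertices active at time 1. By Lemma 4, the two counts agree.

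For the converse, consider a digraph $F$ with a simplex tree whose root label $\rho$ has dimension $m$. For an $m$-simplex $\sigma$ of $G$ or $H$, let $h_{F,\rho}(\sigma)$ count the homomorphisms into that digraph that send $\rho$ to $\sigma$. Let $\mathcal A_m$ be the real span of these functions, on the disjoint union of the two sets of $m$-simplices.

The space $\mathcal A_m$ contains $1$, obtained from a transitive tournament. It is closed under products, by gluing patterns along their root labels. It therefore contains the indicator of every class of the equivalence "all functions in $\mathcal A_m$ agree". Let $Z$ relate equivalent simplices of $G$ and $H$.

The sum of $h_{F,\rho}$ over either digraph is the homomorphism count of $F$. Hence each class has equally many members in $G$ and $H$, which gives (Z1).

Next let $h\in\mathcal A_n$, and let $\theta$ be a condition on dimensions $(m,n)$. We claim that the function

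$$\sigma\longmapsto\sum_{\tau:\ (\sigma,\tau)\text{ satisfies }\theta}h(\tau)$$

lies in $\mathcal A_m$, where $\tau$ ranges over the digraph containing $\sigma$. It suffices to treat $h=h_{F,\rho}$. Add a disjoint transitive tournament $\rho^*$ on $m+1$ vertices, and impose the identifications and arcs of $\theta$ on $(\rho^*,\rho)$.

If this creates a loop or merges two entries of one simplex, the function is zero. Otherwise a new root labeled $\rho^*$, adjacent to the old root, gives a simplex tree. The resulting rooted pattern defines the required function.

By inclusion–exclusion, the claim also holds for sums over the $\tau$ with a prescribed $\operatorname{atp}(\sigma,\tau)$. Apply it to class indicators. Related simplices then have equally many partners of each atomic type in each class, which gives (Z2). ∎

### D.4 Parity digraphs

Fix a digraph $F$ and a non-isolated vertex $w_0$. Let $E$ be the edge set of the underlying simple graph, and let $E(v)$ be the set of edges at $v$. For $\varepsilon\in\{0,1\}$, the digraph $X_\varepsilon$ has vertices

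$$(v,a),\qquad a\in\mathbb F_2^{E(v)},\qquad \sum_{e}a_e=\varepsilon\cdot\mathbf 1[v=w_0].$$

It has an arc $(u,a)\to(v,b)$ when $u\to v$ in $F$ and $a_{uv}=b_{uv}$. The projection $c(v,a)=v$ is an $F$-coloring, and $c^{-1}(v)$ is the *fiber* of $v$.

A vector $z\in\mathbb F_2^E$ is a *$w$-shift* if

$$\sum_{e\in E(v)}z_e=\mathbf 1[v=w_0]+\mathbf 1[v=w]\quad\text{for all }v .$$

In that case $(v,a)+z:=(v,a+z|_{E(v)})$ defines an isomorphism from $X_0$ to $X_1$ after the fiber of $w$ is deleted from both. The zero vector is a $w_0$-shift. Adding a path from $w$ to $w'$ turns a $w$-shift into a $w'$-shift.

**Lemma 6.** *(a) $\hom(F,X_0)>\hom(F,X_1)$.*

*(b) If $F$ has a haven $\beta$, and $w_0$ lies in the component of $F$ containing all the sets $\beta(\sigma)$, then $X_0,X_1$ have a colored certificate.*

*Proof.* (a) This is the argument of Roberson (2022). For an endomorphism $\psi$ of $F$, the homomorphisms $g:F\to X_\varepsilon$ with $c\circ g=\psi$ are the solutions of a linear system over $\mathbb F_2$. Its coefficient matrix does not depend on $\varepsilon$, and it is homogeneous for $\varepsilon=0$. So $X_1$ never has more solutions than $X_0$.

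For $\psi=\mathrm{id}$, summing the parity equations counts every edge twice and gives $0=\varepsilon$. Thus $X_1$ has no solution, whereas $X_0$ has the zero solution.

(b) Let $Z$ consist of the pairs $(\sigma,\sigma+z)$ in which $z$ is a $w$-shift for some $w\in\beta(c\sigma)$. For each $\rho\in K_F$, a path from $w_0$ to $\beta(\rho)$ gives a shift that bijects the simplices over $\rho$. Together these bijections give (Z1).

Now fix $(\sigma,\sigma+z)\in Z$ with its vertex $w$. For each $\rho\in K_F$, choose $w_\rho\in\beta(c\sigma)\cap\beta(\rho)$. Add to $z$ a path from $w$ to $w_\rho$ inside $\beta(c\sigma)$, obtaining a $w_\rho$-shift $z_\rho$. The path avoids $c\sigma$, so $\sigma+z_\rho=\sigma+z$.

Both $c\sigma$ and $\rho$ avoid $w_\rho$. Hence $\tau\mapsto\tau+z_\rho$ bijects the simplices over $\rho$, stays within $Z$, and preserves atomic types with $\sigma$. The union of these maps gives (Z2). ∎

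## E Proofs of Theorems 1–3 and Corollary 1

We use two examples of havens. Let $TT_m$ be the transitive tournament on $m$ vertices, and let $C_\ell$ be the directed $\ell$-cycle. For $m\ge2N+3$ and for $\ell\ge5$, deleting a simplex leaves these digraphs connected, and no two simplices cover them. So $\beta(\sigma)=V\setminus[\sigma]$ is a haven, and they lie outside $\mathcal P_N$.

**Proof of Theorem 2.** Part (a) follows by running the networks of Lemma 3 in parallel.

For (b), let $F_*\notin\mathcal P_N$ be a pattern of $I$. By Lemma 1 it has a haven. Take $X_0,X_1$ from Lemma 6, and make all their vertices active at all times.

For a dynamic digraph $P$, the product $X_\varepsilon\times P$ has an arc when both coordinates do, and its activity is the coordinatewise minimum. Homomorphism counts multiply over products, so

$$I(X_0\times P)-I(X_1\times P)=\sum_Fa_F\big(\hom(F,X_0)-\hom(F,X_1)\big)\hom(F,P).$$

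The coefficient of $\hom(F_*,P)$ is nonzero by Lemma 6(a). By linear independence, the difference is nonzero for some $P$. Put $Y_\varepsilon=X_\varepsilon\times P$, colored by $F_*$ through the first coordinate.

A simplex of a product is a pair of simplices of equal dimension, and atomic types in the product are determined by those in the factors. Thus the pairs $((\sigma,\pi),(\sigma',\pi))$ with $(\sigma,\sigma')\in Z$ form a colored certificate for $Y_0,Y_1$.

Each $\hom(F,Y_\varepsilon^{+M})$ is a polynomial in $M\ge0$. To see this, first choose the vertices sent to old vertices, their images, and the colors of the other vertices. Since $F_*$ has no loops, every admissible choice extends in $M^r$ ways, where $r$ is the number of those other vertices.

Consequently $I(Y_0^{+M})-I(Y_1^{+M})$ is a polynomial that is nonzero at $M=0$. It is therefore nonzero for some $M\ge3N+3$, and Lemma 4 completes the proof. ∎

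**Proof of Theorem 3.** Suppose the counts from $\mathcal P_N$ determine $I$. On digraphs with at most $n$ vertices, finitely many of these counts suffice. Lemma 3 computes them in each active subgraph, and the readout maps them to the signature.

Conversely, suppose the signature is recoverable, and let $G,H$ have equal counts from $\mathcal P_N$. Lemma 5 gives a certificate. Make all vertices active at all times, and pad with $Q$ a single looped vertex and $M=3N+3$. No SSN separates the paddings, by Lemma 4. Their active subgraphs are $G$ and $H$, so $I(G)=I(H)$. ∎

**Proof of Theorem 1.** (a) Write $\bar u\equiv\bar u'$ if Duplicator wins the game with $3N+3$ pebble pairs from that position. This relation passes to corresponding subtuples and rearrangements. If $|\bar u|+r\le3N+3$, then playing $r$ rounds gives a bijection $f:V(G)^r\to V(H)^r$ with $\bar u\bar v\equiv\bar u'f(\bar v)$. This bijection and its inverse send simplices to simplices.

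By induction on terms, pairs $(\sigma,\tau)\equiv(\sigma',\tau')$ belong to the same terms. For a composition, the remaining $N+1$ pebbles transfer the intermediate simplex.

By induction on layers, simplices $\sigma\equiv\sigma'$ have equal features, because the bijections above match their neighbors. The bijections obtained from the empty position then show that the outputs agree.

For a Dir-SNN, membership in each relation is determined by the atomic type. For upper adjacency this holds because every vertex of the common coface lies in one of the two facets. So $2N+2$ pebble pairs suffice, and Dir-SNNs are bounded by $(2N+1)$-WL.

(b) Take $X_0,X_1$ for $F=TT_m$ with $m\ge3$. The only endomorphism of $F$ is the identity. By the proof of Lemma 6(a), $X_0$ contains an $(m-1)$-simplex and $X_1$ does not.

Duplicator wins with $m-1$ pebble pairs. She maintains a $w$-shift $z$ that matches all pebbles, with no pebble in the fiber of $w$. After Spoiler lifts a pair, at most $m-2$ fibers are occupied, so some fiber $w'\neq w$ is also free. Let $z'$ be $z$ plus the edge $ww'$. This is a $w'$-shift that agrees with $z$ on all occupied fibers.

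She plays $z'$ on the fiber of $w$ and $z$ elsewhere. If Spoiler pebbles the fiber of $w$, she continues with $(z',w')$. Otherwise she keeps $(z,w)$. Thus $(m-2)$-WL does not distinguish the pair.

Now put $m=3N+3$. By Lemma 2, there is a term $J$ relating $N$-simplices $\sigma,\tau$ when $\sigma_i\to\tau_j$ for all $i,j$. The relation $J\cap(J\circ J)$ is nonempty exactly when a $(3N+2)$-simplex exists. One layer counting neighbors in this relation, followed by a sum, separates $X_0$ from $X_1$. Dir-SNNs fail because $2N+1\le3N+1$.

(c) Apply the construction of Theorem 2(b) with $N=1$ to $\hom(C_5,\cdot)$, where the pattern has $B\equiv0$. Then discard the activities, which cannot help an SSN separate the pair. Both digraphs are $C_5$-colored, so they have no 2-simplices. Higher-dimensional SSNs therefore act on them as SSNs of dimension one, and fail as well. However, 2-WL determines the number of closed walks of length five, so it distinguishes them. ∎

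**Proof of Corollary 1.** *Simplex counts.* The number of $p$-simplices is $\hom(TT_{p+1},\cdot)$. This pattern is covered by two simplices when $p\le2N+1$, and it has a haven otherwise. Apply Theorem 2.

*Small subgraphs.* A digraph on at most four vertices lies in $\mathcal P_1$. Either two disjoint arcs cover it, or each component of its underlying graph is a vertex, a star or a triangle. Each of these has an evident simplex tree.

*Cycles and spectrum.* For $\ell\ge5$, the $\ell$-cycle count has the pattern $C_\ell\notin\mathcal P_N$. The adjacency spectrum determines $\hom(C_5,\cdot)$.

*Betti numbers.* For $F=C_5$, the digraph $X_0$ consists of two 5-cycles and $X_1$ is a 10-cycle. Their Betti numbers differ in degrees 0 and 1. By Lemmas 6 and 5, their counts from $\mathcal P_N$ agree.

Let $\Sigma G$ add two vertices that receive arcs from every vertex of $G$. This suspends the directed flag complex, and

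$$\hom(F,\Sigma G)=\sum_U2^{|U|}\hom(F-U,G),$$

where $U$ ranges over sets of vertices of out-degree zero, and the empty digraph has count 1. The class $\mathcal P_N$ is closed under nonempty induced subgraphs: delete entries from the labels, discard the empty nodes, and reconnect the remaining forest.

Hence $\Sigma^{p-1}X_0$ and $\Sigma^{p-1}X_1$ have equal counts from $\mathcal P_N$ for every $p\ge1$. Their $p$-th Betti numbers are 2 and 1. Apply Theorem 3.

*Existence.* For $2\le p\le3N+2$, split a $p$-simplex into three consecutive nonempty parts of size at most $N+1$, and use the corresponding terms as in Theorem 1(b). The cases $p\le1$ are immediate. For $p\ge3N+3$, the parity digraphs of $TT_{p+1}$ are not distinguished by $(p-1)$-WL, so Theorem 1(a) applies. ∎

## F Proof of Theorem 4

Fix $n$, and let $\ell$ bound the number of $N$-simplices in a digraph with at most $n$ vertices. For a letter $a=(i,j)$, put $L_a=D_i^N\circ(D_j^N)^\top$. For a word $w$, let $L_w$ be the corresponding composition, with $\mathrm{id}$ for the empty word.

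Use the relations $V_i^N$ and all intersections of relations $L_w$ with $|w|\le\ell$. Choose the updates and the output to be injective on the finitely many arguments that occur.

After one layer, each $N$-simplex knows the activity of each of its entries. After two layers, by inclusion–exclusion, an $N$-simplex $\sigma$ knows the multiset of pairs

$$\big(\{w:|w|\le\ell,\ (\sigma,\tau)\in L_w\},\ x^1_\tau\big)$$

over all $N$-simplices $\tau$. Each of these word sets is nonempty by (M2).

Suppose two inputs have equal outputs. Then there are $N$-simplices $\sigma,\sigma'$ and a bijection $\tau\mapsto\tau'$ of $N$-simplices that preserves these pairs. Let $\delta(\tau)<\ell$ be the length of a shortest word for $\tau$. The bijection preserves $\delta$. We prove by induction on $\delta(\tau)$ that, for all $\rho$ and $a$,

$$(\tau,\rho)\in L_a\iff(\tau',\rho')\in L_a .$$

If $\rho=\tau$, both sides say $i=j$. If $\delta(\rho)<\delta(\tau)$, apply the induction hypothesis to $(\rho,\tau)$ and the reversed letter.

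In the remaining case, suppose $(\tau,\rho)\in L_a$, and let $w$ be a shortest word for $\tau$. Then $(\sigma,\rho)\in L_{wa}$, so $(\sigma',\rho')\in L_{wa}$. Hence some $\kappa$ satisfies $(\sigma,\kappa)\in L_w$ and $(\kappa',\rho')\in L_a$.

If $\delta(\kappa)<|w|$, induction gives $(\kappa,\rho)\in L_a$. Then $\kappa\in\{\tau,\rho\}$ by (M1), contradicting $\delta(\kappa)<\delta(\tau)\le\delta(\rho)$. So $w$ is also a shortest word for $\kappa$.

Every step along a shortest word moves to a different simplex, and by (M1) that simplex is unique. Thus $\kappa=\tau$, and $(\tau',\rho')\in L_a$. The reverse implication is symmetric.

The bijection therefore preserves all facet identifications. By (M2), these generate all equalities between entries of $N$-simplices, so it induces a bijection of vertices. By (M1) this bijection preserves arcs in both directions, and by the first layer it preserves activity.

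Inputs with equal outputs are thus isomorphic. Composing the output with a lookup table gives any invariant. ∎
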